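\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On respecting improvements of partial priorities in school choice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

A school choice mechanism respects improvements if no student ever loses by gaining priority. We study mechanisms whose inputs are preferences and priority relations. We show that if priorities range over all partial orders, then there is a market in which no stable mechanism respects improvements. Neither strategy-proofness nor efficiency is assumed, and lotteries, compared by stochastic dominance, are allowed. More generally, we classify the domains of acyclic priorities that are closed under renaming students, deleting students, and adding a student at the top or the bottom. A deterministic stable mechanism respecting improvements exists in every market if and only if the domain consists of weak orders. Lotteries add exactly one maximal domain: the partial orders with no three mutually tied students. If student optimality is also required, then only total orders remain. We apply the results to priorities based on score margins and on multiple criteria.

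\newpage

\section{Introduction}

Many priority rules leave some pairs of students unranked. A school may disregard small differences in test scores, rank two students only when several criteria agree, or allow some priorities to be violated. The resulting relations need not be weak orders. Kitahara and Okumura (2021, 2023, 2026a) show that much of the theory of stable matchings nevertheless extends to partial orders. In particular, Kitahara and Okumura (2023) show that every student optimal stable matching is obtained by extending the priorities to suitable total orders and running the deferred acceptance (hereafter DA) algorithm.

These results take the priorities as given. A school district, however, must announce a rule that covers every priority profile that may arise, and students can affect their own priorities by studying or by disclosing a qualification. Balinski and S\"{o}nmez (1999) therefore require a mechanism to \textit{respect improvements}: a student must not become worse off when her own priority rises. For total orders, they show that the DA mechanism is the only stable mechanism with this property. For weak orders, any fixed tiebreaking preserves it. It is then natural to ask how partial priorities should be extended so that the property is kept.

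We show that this cannot be done, and that abandoning extensions or the DA algorithm does not help. When priorities range over all partial orders, there is a market in which \textit{no stable mechanism} respects improvements. The mechanism may use the preferences and the priority relations in any way. It may be manipulable, inefficient and random, where lotteries are compared by stochastic dominance. It is enough that one school has ties and that they involve only three students.

Our main theorem gives the exact boundary. We consider every domain of acyclic priorities that is closed under renaming students, deleting students, and adding a student at the top or the bottom. A stable mechanism respecting improvements exists in all markets if and only if the domain consists of weak orders, or consists of partial orders with no three mutually tied students. In the second case we construct a mechanism from fair coins. Without lotteries, only weak orders are possible. If the outcome must be a student optimal stable matching, only total orders are possible. Whenever a mechanism exists, there is one that is strategy-proof and runs the DA algorithm on an extension profile.

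The closest study is Hirata et al. (2023). In matching with contracts, they show that respect for improvements and strategy-proofness are almost equivalent for stable mechanisms. Under partial priorities the two properties separate: stable and strategy-proof mechanisms still exist, but stable mechanisms respecting improvements need not. Earlier impossibility results concern improvements for a group of students (Kojima (2012)) or for a school (Hatfield et al. (2016)), and they already hold for total orders. Kitahara and Okumura (2026b) obtain a positive result for a different requirement, namely that a stronger priority adjustment does not lead to an outcome that is Pareto inferior for the improved students. Our result on student optimality parallels its conflict with strategy-proofness, studied by Erdil and Ergin (2008), Abdulkadiro\u{g}lu et al. (2009) and Ehlers and Westkamp (2018).

We give four applications. First, we state the consequences for tiebreaking and for the efficiency adjusted DA mechanisms (hereafter EADAMs) of Kesten (2010). Second, we show that a stable mechanism that only uses whether score differences reach a given margin must, in some market, penalize a student for raising her score. Third, we let the mechanism observe several rankings that underlie a priority relation. Even then, supermajority priorities are incompatible with respect for improvements, and so are unanimity priorities if the mechanism is deterministic and symmetric in the rankings. Fourth, we show that under partial orders the property can be guaranteed to any group within which priorities are weak orders.

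\section{Model and Results}

A \textbf{priority relation} is an asymmetric binary relation on a finite set of students. All priority relations in this paper are \textbf{acyclic}; that is, they contain no directed cycle. Two distinct students are \textbf{tied} if neither has priority over the other. A \textbf{partial order} is a transitive priority relation. It is a \textbf{weak order} if no student is tied with two students of whom one has priority over the other, which is equivalent to negative transitivity. It is a \textbf{total order} if there is no tie. It is a \textbf{two-chain order} if no three students are mutually tied. By Dilworth (1950), this means that the students can be divided into two totally ordered sets; comparisons across the two sets are allowed.

Let $\mathcal{A}$, $\mathcal{P}$, $\mathcal{W}$, $\mathcal{T}$ and $\mathcal{C}$ be the collections of acyclic relations, partial orders, weak orders, total orders and two-chain orders. A \textbf{domain} is a nonempty collection $\mathcal{D}\subseteq\mathcal{A}$ that is closed under
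\begin{itemize}
\item renaming the students,
\item deleting a student, and
\item adding a student who is above all others or below all others.
\end{itemize}
The five collections are domains, and every domain contains $\mathcal{T}$. Neither of $\mathcal{W}$ and $\mathcal{C}$ contains the other.

A \textbf{market} consists of finite sets $I$ of students and $S$ of schools and a capacity $q_s\geq 1$ for each school. Student $i$ has a strict preference $P_i$ over $S\cup\{\emptyset\}$, where $\emptyset$ means being unmatched. We describe $P_i$ by listing the acceptable schools from the best. School $s$ has a priority relation $\succ_s$ on $I$.

A \textbf{matching} $\mu$ gives each student $i$ an assignment $\mu(i)\in S\cup\{\emptyset\}$ such that the set $\mu(s)$ of students at $s$ has at most $q_s$ members. Student $i$ \textbf{desires} $s$ if $sP_i\mu(i)$. The matching is \textbf{stable} if no student is at an unacceptable school, every desired school is full, and no student who desires a school has priority there over one of its students. A \textbf{student optimal stable matching} (hereafter \textbf{SOSM}) is a stable matching that no stable matching Pareto dominates for the students. An \textbf{extension} of $\succ_s$ is a total order containing $\succ_s$. Stability for a profile of extensions implies stability for $\succ=(\succ_s)_{s\in S}$.

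Given a market, a \textbf{mechanism on} $\mathcal{D}$ assigns a lottery over matchings to each $(P,\succ)$ with $\succ_s\in\mathcal{D}$ for all $s$. It is \textbf{deterministic} if all these lotteries are degenerate. It is \textbf{stable} (\textbf{student optimal}) if it gives positive probability only to stable matchings (SOSMs). A student is \textbf{weakly better off} under one lottery than under another if, for every assignment, the first gives her that assignment or a better one with weakly higher probability. A mechanism is \textbf{strategy-proof} if every student is always weakly better off under her true preference than under any other report.

A relation $\succ_s'$ is an \textbf{improvement} of $\succ_s$ for $i$ if the two agree on $I\setminus\{i\}$ and, for all $j$,
\begin{equation*}
i\succ_s j\ \Rightarrow\ i\succ_s' j\qquad\text{and}\qquad j\succ_s' i\ \Rightarrow\ j\succ_s i.
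\end{equation*}
A mechanism \textbf{respects improvements} if $i$ is weakly better off at $(P,\succ')$ than at $(P,\succ)$ whenever $\succ_s'$ is an improvement of $\succ_s$ for $i$ at every school $s$. Since $\succ_s'=\succ_s$ is allowed, it is enough to check changes at one school.

We use the following known facts on the student proposing DA algorithm.

\begin{remark}
Suppose that all priorities are total orders.
\begin{enumerate}
\item The DA algorithm yields the unique SOSM (Gale and Shapley (1962)), whatever the order of the applications (McVitie and Wilson (1971)).
\item The DA mechanism is strategy-proof (Dubins and Freedman (1981), Roth (1982)) and respects improvements (Balinski and S\"{o}nmez (1999)).
\item All stable matchings match the same students and fill the same number of seats at each school (Gale and Sotomayor (1985), Roth (1986)).
\end{enumerate}
\end{remark}

Kitahara and Okumura (2023) construct an extension by \textbf{sequential maximal ordering} (hereafter \textbf{SMO}). Given a tiebreaking order, it repeatedly selects the first remaining student over whom no remaining student has priority. The next example shows what can go wrong.

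\medskip

\textbf{Example 1.} Let $q_s=q_t=1$ and
\begin{equation*}
P_1:s\ t,\qquad P_2:s,\qquad P_3:s\ t,\qquad \succ_t:1\ 3\ 2.
\end{equation*}
Student $3$ is matched unless $2$ obtains $s$. Apply SMO with a uniformly random tiebreaking order and then the DA algorithm. If all students are tied at $s$, then $3$ is matched with probability $2/3$. If $3$ gains priority over $1$ at $s$, then this probability falls to $1/2$.

\medskip

One could repair this example by favoring student $3$. Our main result shows that no repair works in general.

\begin{theorem}
Let $\mathcal{D}$ be a domain.
\begin{enumerate}
\item Every market has a stable mechanism on $\mathcal{D}$ that respects improvements if and only if $\mathcal{D}\subseteq\mathcal{W}$ or $\mathcal{D}\subseteq\mathcal{C}$.
\item Every market has a deterministic stable mechanism on $\mathcal{D}$ that respects improvements if and only if $\mathcal{D}\subseteq\mathcal{W}$.
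\item Every market has a student optimal mechanism on $\mathcal{D}$ that respects improvements if and only if $\mathcal{D}=\mathcal{T}$.
\end{enumerate}
In each positive case, the mechanism can be chosen to be strategy-proof and to run the DA algorithm on an extension profile selected independently of preferences.
\end{theorem}

In each negative case, the proof yields a market with unit capacities and one fixed preference profile, in which all schools but one have total orders. It uses the improvements of at most three students.

We begin with the positive part. For a weak order, the \textbf{fixed extension} resolves every tie according to a given total order on $I$. The result is a total order. It compares two students using only the relation between those two, so an improvement for $i$ induces an improvement for $i$ in the extension.

For a partial order $\succ_s$, consider the graph whose edges are the tied pairs, and call its connected components \textbf{tiers}. Suppose that $j$ and $j'$ are tied and $h$ is in another tier. If $h\succ_s j$, then $h\succ_s j'$, because $j'\succ_s h$ would imply $j'\succ_s j$. Similarly, $j\succ_s h$ implies $j'\succ_s h$. Hence all comparisons between two tiers have the same direction, and the tiers are totally ordered.

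If $\succ_s\in\mathcal{C}$, then the graph is bipartite. Each tier therefore splits uniquely into two \textbf{sides} with no tie inside a side, where one side is empty if the tier is a singleton. The \textbf{coin extension} tosses a fair coin for each tier to select a winning side, and resolves every tie in the tier in favor of that side.

The result is a total order. Otherwise it has a cycle of three students, who must be in one tier. Two of them are on the same side, so we can write the cycle as $j\succ_s j'$, $j'$ above $h$, and $h$ above $j$. If the side of $j$ wins, then $h\succ_s j$ and thus $h\succ_s j'$. If it loses, then $j'\succ_s h$ and thus $j\succ_s h$. Both are contradictions.

\begin{proposition}
Suppose that each school either has priorities in $\mathcal{W}$ and uses a fixed extension, or has priorities in $\mathcal{C}$ and uses the coin extension, with all coins independent. Then running the DA algorithm on these extensions is stable, is strategy-proof and respects improvements.
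\end{proposition}

An improvement for one student can merge or split tiers. It can thus change the distribution of the order among the \textit{other} students, so Remark 1 does not suffice. The next lemma will imply that only one tier matters.

Fix a student $i$, a school $s$, all preferences, and total orders at the schools other than $s$. For $Y\subseteq I\setminus\{i\}$, let $G(Y)$ be the problem in which $s$ has capacity $|I|$ and all students outside $Y$, including $i$, delete $s$ from their lists. The priority of $s$ is irrelevant in $G(Y)$. Let $G^-(Y)$ be this problem without $i$, and let $n(Y)$ be the number of students at $s$ in its stable matchings. By Remark 1, we may speak of $i$ being unmatched in a problem without specifying a stable matching.

\begin{lemma}
We have $n(\emptyset)=0$ and $n(Y)\leq n(Y\cup\{j\})\leq n(Y)+1$ for $j\neq i$. Moreover, let $L$ be a total order for $s$ in the original problem.
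\begin{enumerate}
\item If $n(I\setminus\{i\})<q_s$, then whether $i$ is unmatched does not depend on $L$.
\item Otherwise, let $Y$ be the shortest initial segment of $L$ restricted to $I\setminus\{i\}$ such that $n(Y)=q_s$. Then $i$ is unmatched under $L$ if and only if (a) she is unmatched in $G(Y)$, and (b) $s$ is unacceptable to her or $L$ puts her below all members of $Y$.
\end{enumerate}
\end{lemma}

\textbf{Proof.} Clearly $n(\emptyset)=0$. Let $j\notin Y$ and run the DA algorithm for $G^-(Y\cup\{j\})$, in which $s$ rejects nobody. If $j$ never applies to $s$, then this is also a run for $G^-(Y)$. Otherwise, erase that application. What remains is a partial run for $G^-(Y)$ with $n(Y\cup\{j\})-1$ students at $s$, in which only $j$ may be able to apply. In its continuation at most one student can apply at a time, and the run ends if someone applies to $s$. This proves the inequalities. The same argument with $i$ present shows that
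\begin{equation}
\text{if }Y\subseteq Y'\text{ and }i\text{ is unmatched in }G(Y'),\text{ then she is unmatched in }G(Y).
\label{mono}
\end{equation}

First, suppose $n(I\setminus\{i\})<q_s$. A stable matching of $G^-(I\setminus\{i\})$ is stable in the original problem without $i$ for every $L$, and it does not fill $s$. Let $\mu$ be stable for some $L$ with $\mu(i)=\emptyset$. It is also stable without $i$, so it does not fill $s$ by Remark 1. Hence nobody desires $s$, and $\mu$ is stable for every $L$.

Second, let $Y$ be as in part 2 and suppose (a) and (b). A stable matching of $G(Y)$ leaves $i$ unmatched. It is therefore stable in $G^-(Y)$ and has exactly $q_s$ students at $s$. Any student who desires $s$ under the original preferences is outside $Y$, and thus below all members of $Y$. Hence this matching is stable for $L$.

Conversely, let $\mu$ be stable for $L$ with $\mu(i)=\emptyset$. Both $\mu$ and any stable matching of $G^-(Y)$ are stable for $L$ in the original problem without $i$. Hence $\mu$ fills $s$. Let $Y'$ be the shortest initial segment of $L$ restricted to $I\setminus\{i\}$ that contains $\mu(s)$. Its last member is at $s$, so no member of $Y'$ desires $s$. Thus $\mu$ is stable in $G(Y')$ and in $G^-(Y')$. This gives $n(Y')=q_s$ and $Y\subseteq Y'$, and (a) follows from (\ref{mono}). If $s$ is acceptable to $i$, then she desires it and must be below the last member of $Y'$. This gives (b). \textbf{Q.E.D.}

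\medskip

\textbf{Proof of Proposition 1.} The extensions do not depend on preferences, so stability and strategy-proofness follow from Remark 1. Let $\succ_s'$ be an improvement of $\succ_s$ for $i$, and condition on the extensions at the other schools. If $s$ uses a fixed extension, then Remark 1 applies. Suppose that it uses the coin extension.

Take a school acceptable to $i$, and let $U$ be the set of schools she likes at least as much. The DA algorithm assigns her a school in $U$ if and only if it matches her when her list is truncated to $U$, because the two runs coincide until she is rejected by all of $U$. We therefore truncate her list and show that her probability of being matched does not fall. We may assume that part 2 of Lemma 1 applies.

Let $T_1,\ldots,T_m$ be the tiers, from the top, of the common restriction of $\succ_s$ and $\succ_s'$ to $I\setminus\{i\}$. Let $r$ be the least index with $n(T_1\cup\cdots\cup T_r)\geq q_s$. For every extension of either relation, the set $Y$ in Lemma 1 consists of $T_1\cup\cdots\cup T_{r-1}$ and a nonempty initial segment of $T_r$.

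Since $T_r$ is connected by ties, it lies in one tier of $\succ_s$ and in one tier of $\succ_s'$, and the two relations divide it into sides in the same way. We can thus couple the coins so that each member of $T_r$ is on the winning side under both relations or under neither. The resulting extensions $L$ and $L'$ agree on $T_r$. They therefore have the same set $Y$, with the same last member $j\in T_r$.

Suppose that $L$ puts $i$ above $j$. If $i\succ_s' j$, then so does $L'$. Otherwise, $i$ and $j$ are tied under both relations. Then $j$ is on the losing side under both, and again $L'$ puts $i$ above $j$. By Lemma 1, if $i$ is matched under $L$, then she is matched under $L'$. \textbf{Q.E.D.}

\medskip

Next, we turn to the negative part. Respect for improvements restricts only the outcome of the improved student, and it does not relate different preference profiles. We construct markets in which it nevertheless restricts the chances of her rivals.

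Let $N=\{1,2,3\}$, and let $a,b,c$ always denote distinct members of $N$. Let $\Omega$ be a finite set of \textbf{records}, each of which determines a priority relation on $N$. For each $b$, some ordered pairs of records are designated as improvements for $b$, written $\omega\to_b\omega'$. For Theorem 1, a record is simply a priority relation. Section 3.3 uses richer records.

For integers $Z\geq 4$ and $K\geq 1$, we define a \textbf{test market}. A \textbf{level} is a number $\ell\in\{1,\ldots,KZ\}$. Writing $\ell=(\beta-1)Z+z$ with $1\leq z\leq Z$, we call $\beta$ its \textbf{block} and $z$ its \textbf{zone}. There is a school $s$, and for each $a\in N$ and each level $\ell$ there are two schools $t_{a,\ell}$ and $u_{a,\ell}$. All capacities are one. We arrange all the schools $t_{a,\ell}$ in one \textbf{line} so that schools with lower zones come earlier.

Besides $N$, there are students $d_{a,\ell}$ and $e_{a,\ell}$, called the \textbf{owners} of $t_{a,\ell}$ and $u_{a,\ell}$. The preferences are fixed as
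\begin{align*}
P_a &: s\ \ t_{a,KZ}\ \ u_{a,KZ}\ \ t_{a,KZ-1}\ \ u_{a,KZ-1}\ \cdots\ t_{a,1}\ \ u_{a,1},\\
P_{d_{a,\ell}} &: t_{a,\ell}\ \ t^+,\qquad\qquad P_{e_{a,\ell}}: u_{a,\ell},
\end{align*}
where $t^+$ is the next school in the line and is omitted for the last one.

The priorities depend on a record $\omega$ and a vector of levels $k=(k_1,k_2,k_3)$. At $s$, the relation on $N$ is given by $\omega$, and the owners follow below $N$ in a fixed total order. The other schools have total orders that begin as follows:
\begin{equation*}
\begin{array}{c|c|c}
 & \ell\leq k_a & \ell>k_a\\ \hline
t_{a,\ell} & d^-\ \ a\ \ d_{a,\ell} & d^-\ \ d_{a,\ell}\ \ a\\
u_{a,\ell} & a\ \ e_{a,\ell} & e_{a,\ell}\ \ a
\end{array}
\end{equation*}
Here $d^-$ is the owner of the preceding school in the line and is omitted for the first one. The remaining students follow in a fixed order. Note that raising $k_a$ is an improvement for $a$.

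\begin{lemma}
In every stable matching of a test market, $s$ is assigned to a member of $N$, called the winner, over whom no member of $N$ has priority at $s$. Let $a$ and $b$ be the other two members, where $t_{a,k_a}$ is earlier in the line than $t_{b,k_b}$. Then $a$ is assigned $t_{a,k_a}$ and $b$ is assigned $u_{b,k_b}$.
\end{lemma}

\textbf{Proof.} The first claim holds because all members of $N$ rank $s$ first and nobody else lists it. Student $a$ cannot hold a school of level above $k_a$, because its owner ranks it first and has priority over her. She has the top priority at $u_{a,k_a}$. Hence she holds $t_{a,k_a}$ or $u_{a,k_a}$, and the same applies to $b$.

By induction along the line, every school before $t_{a,k_a}$ is held by its owner, who ranks it first and is its only possible holder. Thus only $a$ or $d_{a,k_a}$ can hold $t_{a,k_a}$, and stability gives it to $a$. Its owner then obtains the next school, where she has the top priority. By induction, every later school in the line is held by the preceding owner. Therefore $b$ holds $u_{b,k_b}$. \textbf{Q.E.D.}

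\medskip

A \textbf{test mechanism} assigns a lottery over stable matchings to each $(\omega,k)$ so that each $b\in N$ is weakly better off when $k_b$ rises, and also when $\omega$ is replaced by $\omega'$ with $\omega\to_b\omega'$. Let $x_a(\omega,k)$ be the probability that $a$ is the winner. The following lemma is the main step.

\begin{lemma}
Suppose that a test mechanism is given for every $(Z,K)$. Then there is a map $p$ from $\Omega$ to probability distributions on $N$ such that
\begin{description}
\item[(A)] $p_a(\omega)=0$ if some student has priority over $a$ under $\omega$;
\item[(B)] if $\omega\to_b\omega'$, then $p_c(\omega')\leq p_c(\omega)$ for both students $c\neq b$.
\end{description}
Moreover, $p$ is a limit of maps of the form $x(\cdot,k)$, each taken from one of the given mechanisms. In particular, if they are all deterministic, then every $p_a(\omega)$ is $0$ or $1$.
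\end{lemma}

\textbf{Proof.} Fix $\varepsilon>0$. Ramsey's (1930) theorem gives a $Z$ such that, whenever the three-element subsets of $\{1,\ldots,Z\}$ are colored with at most $(1+1/\varepsilon)^{18|\Omega|}$ colors, some four-element set has all its three-element subsets of one color. Take $K\geq 3|\Omega|Z^2/\varepsilon$ and the test mechanism for $(Z,K)$.

Since $s$ is the first choice of $a$, the probability $x_a(\omega,k)$ is nondecreasing in $k_a$. Further, suppose that the zones of $k$ satisfy $z_a<z_b<z_c$. By Lemma 2, $b$ obtains $t_{b,k_b}$ or a better school exactly when $c$ is not the winner. Therefore,
\begin{equation}
z_a<z_b<z_c\ \text{ and }\ \omega\to_b\omega'\quad\text{imply}\quad x_c(\omega',k)\leq x_c(\omega,k).
\label{middle}
\end{equation}

First, we find blocks within which a student's own zone hardly affects her chance of winning.\footnote{Under strategy-proofness, a student's chance of her first choice does not depend on the rest of her list. This step obtains a similar invariance from priorities alone. The idea of relating the two properties is that of Hirata et al. (2023).} Write $k=(\beta,z)$ for the vectors of blocks and zones, and let
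\begin{equation*}
\Delta(\beta)=\sum_{\omega\in\Omega}\sum_{a\in N}\sum_{z_{-a}}\Big[x_a\big(\omega,\beta,(Z,z_{-a})\big)-x_a\big(\omega,\beta,(1,z_{-a})\big)\Big].
\end{equation*}
There are $3|\Omega|Z^2$ terms. By monotonicity in $k_a$, each is nonnegative, and its sum over $\beta_a=1,\ldots,K$ with the other blocks fixed is at most $1$. Hence the average of $\Delta(\beta)$ over all $\beta$ is at most $3|\Omega|Z^2/K\leq\varepsilon$. We fix $\beta$ with $\Delta(\beta)\leq\varepsilon$ and drop it from the notation. Then changing only $z_a$ changes $x_a(\omega,z)$ by at most $\varepsilon$.

Second, we find zones on which only the order of the three students matters. For a set $h=\{h_1<h_2<h_3\}$ of zones and an ordering $\sigma=(a,b,c)$ of $N$, let $z(h,\sigma)$ give the zones $h_1,h_2,h_3$ to $a,b,c$, respectively. Color $h$ by the list of the $18|\Omega|$ integers $\lfloor x_j(\omega,z(h,\sigma))/\varepsilon\rfloor$, over all $j\in N$, $\omega$ and $\sigma$. Let $H$ be a set of four zones given by the choice of $Z$. Fix a three-element set $h^*\subseteq H$ and put $y^\sigma(\omega)=x(\omega,z(h^*,\sigma))$. If $z$ has distinct entries in $H$ that order the students as $\sigma$, then each coordinate of $x(\omega,z)$ is within $\varepsilon$ of that of $y^\sigma(\omega)$.

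Third, we show that the order hardly matters either. Let $\sigma'$ arise from $\sigma$ by exchanging two adjacent students $a$ and $b$. Give $c$ the first or the last zone in $H$, according to her position, and give $b$ the middle one of the other three. The two remaining choices for $a$ produce $\sigma$ and $\sigma'$. By the first two steps,
\begin{equation*}
|y_a^\sigma(\omega)-y_a^{\sigma'}(\omega)|\leq 3\varepsilon.
\end{equation*}
The same bound holds for $b$. Since the three probabilities sum to one, the bound $6\varepsilon$ holds for $c$. Any two orderings are connected by at most three adjacent exchanges, so any two of the vectors $y^\sigma(\omega)$ differ by at most $18\varepsilon$ in each coordinate.

Let $p^\varepsilon=y^{(1,2,3)}$. It satisfies (A) by Lemma 2. If $\omega\to_b\omega'$, then (\ref{middle}) gives $y_c^{(a,b,c)}(\omega')\leq y_c^{(a,b,c)}(\omega)$, and thus $p_c^\varepsilon(\omega')\leq p_c^\varepsilon(\omega)+36\varepsilon$. Since $\Omega$ is finite, $p^\varepsilon$ converges along a sequence $\varepsilon\to 0$. The limit has the required properties. \textbf{Q.E.D.}

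\medskip

\textbf{Proof of Theorem 1.} The positive claims follow from Proposition 1 and Remark 1.

For the converses in parts 1 and 2, suppose that $\mathcal{D}\not\subseteq\mathcal{W}$ and that every market has a stable mechanism on $\mathcal{D}$ respecting improvements. Let $\Omega$ be the set of relations on $N$ that belong to $\mathcal{D}$, and let $\to_b$ consist of all improvements for $b$. All priorities in the test markets belong to $\mathcal{D}$. Hence the mechanisms yield test mechanisms, and Lemma 3 provides a map $p$. Since some relation in $\mathcal{D}$ has a tie, $\Omega$ contains
\begin{equation*}
V_a=\{(b,a),(c,a)\}
\end{equation*}
for each $a$, where $(b,a)$ means that $b$ has priority over $a$. By (A), $p_b(V_a)+p_c(V_a)=1$.

First, suppose that $\mathcal{D}\not\subseteq\mathcal{P}$. By acyclicity, deletion and renaming, $\Omega$ contains $\omega=\{(b,a),(a,c)\}$ for every labeling of $N$. We have $V_a\to_a\omega$ and $p_b(\omega)=1$, so (B) gives $p_b(V_a)=1$. Exchanging $b$ and $c$ gives $p_c(V_a)=1$, a contradiction. Thus $\mathcal{D}\subseteq\mathcal{P}$.

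Since $\mathcal{D}\not\subseteq\mathcal{W}$, it follows that $\Omega$ contains $Q_{ba}=\{(b,a)\}$ for every labeling. We have $V_a\to_a Q_{ba}$, so $p_b(Q_{ba})\leq p_b(V_a)$. Only $b$ and $c$ can win under these two records. Therefore,
\begin{equation}
p_c(V_a)\leq p_c(Q_{ba}).
\label{key}
\end{equation}

Second, suppose that $\mathcal{D}\not\subseteq\mathcal{C}$. Then $\Omega$ contains the relation $E$ in which all three students are tied. Since $E\to_b Q_{ba}$, (B) and (\ref{key}) give $p_c(V_a)\leq p_c(E)$. Exchanging $b$ and $c$ and adding, we obtain
\begin{equation}
1=p_b(V_a)+p_c(V_a)\leq p_b(E)+p_c(E).
\label{three}
\end{equation}
Hence $p_a(E)=0$ for every $a$, a contradiction. This proves part 1.\footnote{A related obstruction is known in order theory. The nonamenability result of Kechris and Soki\'{c} (2012) amounts to the fact that random extensions of all finite partial orders cannot be chosen consistently with renaming and deletion. Here no such consistency is assumed.}

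Third, since $V_b\to_b Q_{ba}$, (B) and (\ref{key}) give $p_c(V_a)\leq p_c(V_b)$. Exchanging $a$ and $b$ shows that these two numbers have a common value $w_c$. Then $w_b+w_c=1$ for every pair, so $w_1=w_2=w_3=1/2$. By Lemma 3, the mechanisms cannot all be deterministic. This proves part 2.

Finally, suppose that $\mathcal{D}\neq\mathcal{T}$. Consider students $1,2,3,e_1,e_2$ and schools $s,t,u_1,u_2$ of capacity one. Let
\begin{equation*}
P_a:s\ u_a\ t\ \ \text{and}\ \ P_{e_a}:u_a\ \ (a=1,2),\qquad P_3:t\ s,\qquad \succ_t:1\ 2\ 3\ e_1\ e_2.
\end{equation*}
At $s$, student $3$ is first, $1$ and $2$ are tied next, and $e_1,e_2$ follow in this order. This relation is in $\mathcal{D}$. School $u_a$ has a total order with $a$ and $e_a$ in the first two places and the rest fixed. Call $a$ \textit{strong} if she is first there.

Let $\{a,b\}=\{1,2\}$, and suppose that only $b$ is strong. In a stable matching, $b$ holds $s$ or $u_b$, and $e_a$ holds $u_a$. If $a$ does not hold $s$, then she holds $t$, so $3$ holds $s$ and $b$ holds $u_b$. Exchanging the schools of $a$ and $3$ is then a Pareto improvement, and it preserves stability because $a$ and $b$ are tied at $s$.\footnote{This exchange is a stable improvement cycle of Erdil and Ergin (2008).} Thus every SOSM assigns $s$ to $a$. Becoming strong is an improvement for $a$. Hence a student optimal mechanism respecting improvements assigns $s$ to $a$ with probability one when both students are strong. This cannot hold for both $a=1$ and $a=2$. \textbf{Q.E.D.}

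\medskip

The test markets obtained from Ramsey's theorem are very large. Theorem 1 determines what can be guaranteed in all markets; it does not measure how often a student is harmed in a typical one.

\section{Applications}

\subsection{Tiebreaking and EADAM}

Running the DA algorithm on any extension profile gives a stable matching. For partial orders, the EADAMs and the stable improvement cycle mechanisms give an SOSM (Kitahara and Okumura (2021, 2026a)). Hence Theorem 1 has the following consequence.

\begin{corollary}
Let $\mathcal{D}\subseteq\mathcal{P}$ be a domain. If $\mathcal{D}$ is contained in neither $\mathcal{W}$ nor $\mathcal{C}$, then in some market no rule for selecting an extension profile makes the DA mechanism respect improvements. If $\mathcal{D}\neq\mathcal{T}$, then the same holds for the EADAMs and the stable improvement cycle mechanisms.
\end{corollary}

The corollary covers single and multiple tiebreaking with any distribution, as well as selection rules that depend on the reported preferences.

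\subsection{Score Margins}

Suppose that each student has a real-valued score at each school, and that $i\succ_s j$ if and only if the score of $i$ at $s$ exceeds that of $j$ by at least $10$. Such priorities are discussed by Kitahara and Okumura (2021, 2026a).

\begin{corollary}
There is a market in which every stable mechanism that depends on the scores only through these priority relations has the following property. At some profile, a student who raises only her own scores reduces her probability of obtaining a certain school or a better one.
\end{corollary}

\textbf{Proof.} Suppose not. Let $\Omega$ consist of $E$ and all $V_a$ and $Q_{ba}$, and designate only the improvements $V_a\to_a Q_{ba}$ and $E\to_b Q_{ba}$. Scores $100,92,84$ for $b,c,a$ generate $Q_{ba}$. Lowering only the score of $a$ to $70$ generates $V_a$, and lowering only that of $b$ to $90$ generates $E$. The rest of the priorities in a test market are generated by widely spaced scores, and a rise in $k_a$ by raising scores of $a$. We thus have test mechanisms for all $(Z,K)$. Inequalities (\ref{key}) and (\ref{three}) use only the designated improvements, so they give a contradiction. \textbf{Q.E.D.}

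\medskip

The restriction on information is essential. One can round scores down to multiples of $10$ and apply the DA algorithm with fixed tiebreaking. This is stable and never penalizes a higher score, but it lets the difference between $89$ and $90$ decide an admission.

\subsection{Multiple Priority Orders}

We now give the mechanism more information than the priority relation. Each school has $m$ total orders, called \textbf{criteria}, and the mechanism observes all of them. A change is an improvement for $i$ if it is one in every criterion. For $\kappa>m/2$, student $i$ has \textbf{$\kappa$-priority} over $j$ if at least $\kappa$ criteria put $i$ above $j$. We consider only the profiles at which this relation is acyclic at every school. The case $\kappa=m=2$ gives the weak stability of Kitahara and Okumura (2026b). A mechanism is \textbf{symmetric} if renumbering the criteria does not affect its outcome.

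\begin{proposition}
\begin{enumerate}
\item If $2m/3<\kappa<m$, then in some market no mechanism is stable for $\kappa$-priorities and respects improvements.
\item If $\kappa=m\geq 2$, then in some market no deterministic symmetric mechanism has these two properties.
\end{enumerate}
\end{proposition}

\textbf{Proof.} Suppose that such mechanisms exist in all markets. Let $\Omega$ be the set of all lists of $m$ total orders on $N$. Their $\kappa$-priorities are acyclic, because each criterion agrees with at most two pairs of a cycle on $N$ and $3\kappa>2m$. In the test markets, let the criteria coincide except on $N$ at $s$. Lemma 3 then provides a map $p$.

Let $M=\{1,\ldots,m\}$. For $C\subseteq M$, let $w_{ab}(C)$ be the value of $p_a$ at the record in which $c$ is last in all criteria and $a$ is above $b$ exactly in those in $C$. By (A),
\begin{equation*}
w_{ab}(C)+w_{ba}(M\setminus C)=1\qquad\text{and}\qquad w_{ab}(M)=1.
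\end{equation*}
Given any record $\omega$, let $C_{ab}$ be the set of criteria that put $a$ above $b$. The record $\omega$ is an improvement for $c$ of the record obtained by moving $c$ to the bottom of every criterion. Thus $p_a(\omega)\leq w_{ab}(C_{ab})$ by (B). Adding three such inequalities gives
\begin{equation}
1\leq w_{ab}(C_{ab})+w_{bc}(C_{bc})+w_{ca}(C_{ca}).
\label{triangle}
\end{equation}

For part 1, we show by induction on $|C|$ that $w_{ac}(C)=0$ for all $a,c$ and $C$.\footnote{This step is the subadditivity argument of probabilistic social choice. See Barber\`{a} and Sonnenschein (1978) and Pattanaik and Peleg (1986).} For $|C|\leq 1$, it follows from (A) and $\kappa\leq m-1$. For a larger $C$, take $j\in C$. Let the criteria in $C\setminus\{j\}$ be $a\ c\ b$, criterion $j$ be $b\ a\ c$, and all others be $c\ b\ a$. Then $C_{ab}=C\setminus\{j\}$, $C_{bc}=\{j\}$ and $C_{ca}=M\setminus C$. The first two terms in (\ref{triangle}) vanish, so $w_{ca}(M\setminus C)=1$ and $w_{ac}(C)=0$. For $C=M$, this is a contradiction.

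For part 2, Lemma 3 implies that $p$ takes values in $\{0,1\}$ and is unaffected by renumbering the criteria. At each record, put $a$ above $b$ if $w_{ab}(C_{ab})=1$. This relation is complete and asymmetric, and it has no cycle by (\ref{triangle}). We have thus aggregated $m$ total orders on three students into a total order. The aggregation respects unanimity, and it compares each pair using only the criteria's comparisons of that pair. By Arrow's (1963) theorem, it always coincides with one fixed criterion. This contradicts symmetry. \textbf{Q.E.D.}

\medskip

Both additional assumptions in part 2 are needed. If $\kappa=m$, then running the DA algorithm on the first criterion is deterministic, stable and respects improvements. Drawing the criterion uniformly at random gives a symmetric mechanism with the last two properties.

\subsection{Protected Groups}

Finally, a district may want the guarantee especially for the intended beneficiaries of a policy. This is possible well beyond the domains in Theorem 1.

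\begin{proposition}
Let $J\subseteq I$. On the profiles of partial orders whose restrictions to $J$ are weak orders, there is a deterministic, stable and strategy-proof mechanism that respects the improvements of every student in $J$.
\end{proposition}

\textbf{Proof.} For each school $s$, extend the restriction of $\succ_s$ to $I\setminus J$ by SMO with a fixed tiebreaking order. For $i\in J$, let $g(i)$ be the position in this extension of the last student who has priority over $i$, with $g(i)=0$ if there is none. Insert $i$ between positions $g(i)$ and $g(i)+1$. Order the members of $J$ with the same value of $g$ by a fixed extension of the weak order on $J$.

The result is an extension of $\succ_s$. Indeed, $i\in J$ comes after all students outside $J$ who have priority over her. If $i\succ_s j$, then by transitivity these students also have priority over $j$. Hence the position of $j$ exceeds $g(i)$ if $j\notin J$, and $g(i)\leq g(j)$ if $j\in J$. In both cases $i$ comes before $j$.

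An improvement for $i\in J$ does not change the order among the other students. It weakly lowers $g(i)$ and weakly raises $i$ in the fixed extension on $J$. It is therefore an improvement for $i$ in the constructed total order. Running the DA algorithm on these orders gives the result by Remark 1. \textbf{Q.E.D.}

\medskip

Every priority relation on two students is a weak order. Thus, on the whole domain $\mathcal{P}$, a stable mechanism can respect the improvements of any two designated students in every market. By the proof of Theorem 1, this is not true for three.

\section*{References}

\begin{description}
\item Abdulkadiro\u{g}lu, A., Pathak, P.A., Roth, A.E. 2009. Strategy-proofness versus efficiency in matching with indifferences: redesigning the NYC high school match. Am Econ Rev 99, 1954--1978.

\item Arrow, K.J. 1963. Social Choice and Individual Values, 2nd ed. New York: Wiley.

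\item Balinski, M., S\"{o}nmez, T. 1999. A tale of two mechanisms: student placement. J Econ Theory 84, 73--94.

\item Barber\`{a}, S., Sonnenschein, H. 1978. Preference aggregation with randomized social orderings. J Econ Theory 18, 244--254.

\item Dilworth, R.P. 1950. A decomposition theorem for partially ordered sets. Ann Math 51, 161--166.

\item Dubins, L.E., Freedman, D.A. 1981. Machiavelli and the Gale--Shapley algorithm. Am Math Mon 88, 485--494.

\item Ehlers, L., Westkamp, A. 2018. Strategy-proof tie-breaking in matching with priorities. Theor Econ 13, 1009--1041.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in school choice. Am Econ Rev 98, 669--689.

\item Gale, D., Shapley, L.S. 1962. College admissions and the stability of marriage. Am Math Mon 69, 9--15.

\item Gale, D., Sotomayor, M. 1985. Some remarks on the stable matching problem. Discrete Appl Math 11, 223--232.

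\item Hatfield, J.W., Kojima, F., Narita, Y. 2016. Improving schools through school choice: a market design approach. J Econ Theory 166, 186--211.

\item Hirata, D., Kasuya, Y., Okumura, Y. 2023. Stability, strategy-proofness, and respect for improvements. Discussion Paper 2023-01, Graduate School of Economics, Hitotsubashi University.

\item Kechris, A.S., Soki\'{c}, M. 2012. Dynamical properties of the automorphism groups of the random poset and random distributive lattice. Fund Math 218, 69--94.

\item Kesten, O. 2010. School choice with consent. Quart J Econ 125, 1297--1348.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice under partial priorities. Int J Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2023. On extensions of partial priorities in school choice. arXiv preprint.

\item Kitahara, M., Okumura, Y. 2026a. Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders. arXiv:2609.12543.

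\item Kitahara, M., Okumura, Y. 2026b. School choice problems with priority adjustments. arXiv:2609.12558.

\item Kojima, F. 2012. School choice: impossibilities for affirmative action. Games Econ Behav 75, 685--693.

\item McVitie, D.G., Wilson, L.B. 1971. The stable marriage problem. Commun ACM 14, 486--490.

\item Pattanaik, P.K., Peleg, B. 1986. Distribution of power under stochastic social choice rules. Econometrica 54, 909--921.

\item Ramsey, F.P. 1930. On a problem of formal logic. Proc London Math Soc 30, 264--286.

\item Roth, A.E. 1982. The economics of matching: stability and incentives. Math Oper Res 7, 617--628.

\item Roth, A.E. 1986. On the allocation of residents to rural hospitals: a general property of two-sided matching markets. Econometrica 54, 425--427.
\end{description}

\end{document}
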